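\documentclass[a4paper]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rid}{\widehat W^{\mathrm{rid}}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cyc}{cyc}

\title{The Cost of a Hidden Grading in Multi-Head Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 68T07, 60B20, 62C10, 16W50}
\keywords{graded vector spaces, sample complexity, Kesten--Stigum threshold,
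simultaneous block diagonalisation, statistical--computational gap}

\begin{document}

\begin{abstract}
A graded architecture is told how its representation space splits into levels,
while a uniform one has to find the splitting in its data. We determine what
this costs for a Gaussian layer of $H$ heads that preserve $L\le H$ levels,
hidden in unknown orthonormal bases of $\R^d$.

There is a sharp threshold at $d^2/(\sqrt H-1)$ tokens. Above it, a
polynomial-time algorithm partially recovers the grading and has smaller risk
than isotropic ridge regression. Below it, no polynomial estimator of degree up
to $d^{c}$ with bounded risk on ungraded layers improves on ridge regression,
and for two levels no estimator of any kind does. The same holds for every
balanced pattern of interaction between levels, at a threshold of Kesten--Stigum
type.

A supplied grading divides the sample size needed for a fixed accuracy by $L$.
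With unlimited computation, a hidden grading does the same up to a constant. In
polynomial time it divides the sample size by $\min\{L,\sqrt H\}$, and this is
optimal under the low-degree hypothesis. Beyond a constant factor, the value of
being told the grading is thus computational, and it begins at $\sqrt H$ levels.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec-1}

Graded language models, introduced by Shaska \cite{shaska}, split the
representation space of a transformer into levels and weight the levels
differently. For a linear read-out, the best weights multiply the Rademacher
bound on the sample size by $\Lambda^\star=\mathrm{BC}(\alpha,\tau)^2$, the
squared Bhattacharyya affinity between the energy profiles of the target and of
the data. Both profiles are read in a graded basis, which is built beforehand
from annotated corpora. The motivation is that a model without this basis would
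have to pay for it in data. That payment is not computed in \cite{shaska}, where
the competitor is the class of all targets of a given norm. The natural
competitor is a learner that faces a graded target, is not told the levels, and
may try to discover them. This paper determines when it can.

For one read-out vector there is nothing to discover, since a random rotation
makes its direction uniform. The question has content when several maps share a
grading, as the heads of a layer may. We take $H$ Gaussian matrices of size
$d\times d$ whose entry variances depend only on the input and output levels,
rotate the input and output spaces at random, and observe the layer on
$m=sd^2$ noisy tokens. We assume that all levels carry the same energy, so that
principal components do not reveal them. The problem is governed by the number
\[
\gamma=H\theta^2,\qquad \theta=\varsigma\,\frac{s}{1+s},
\]
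where $\varsigma$ is the second singular value of the doubly stochastic matrix
of interactions between levels. Heads that preserve the levels have
$\varsigma=1$, and then $\gamma=1$ at $m=d^2/(\sqrt H-1)$.

Isotropic ridge regression has risk $1/(1+s)$ whether or not a grading is
present. Section~\ref{sec-3} shows that for $\gamma>1$ a polynomial-time
algorithm has strictly smaller limiting risk and finds a matrix correlated with
the grading (Theorem~\ref{thm:above}). Section~\ref{sec-4} proves two converses
for $\gamma<1$. If $L\le H$, polynomial estimators of degree up to $d^c$ cannot
improve on ridge regression unless their risk on ungraded layers diverges
(Theorem~\ref{thm:lowdeg}). If $L=2$, no estimator improves on it and no
statistic is correlated with the grading (Theorem~\ref{thm:two}). These results
hold for every fixed $H\ge2$, so the location of the threshold is exact.

Section~\ref{sec-5} treats learning to a fixed accuracy. For level-preserving
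heads a supplied grading multiplies the sample size by $\Lambda^\star=1/L$.
Exhaustive search over bases attains this gain up to a constant without being
told the grading. An efficient learner attains $\max\{1/L,H^{-1/2}\}$, and under
the low-degree hypothesis it cannot do better (Corollary~\ref{cor:value}). If the
levels are the leaves of a binary hierarchy of depth $k$ and $H=L=2^k$, then,
under the same hypothesis, supplying the grading saves an efficient learner a
factor of order $2^{k/2}$.

The phase diagram parallels that of the sparse stochastic block model, with $H$
in the role of the average degree. There the Kesten--Stigum threshold was
predicted in \cite{dkmz}, proved for two communities in
\cite{mns1,massoulie,mns2}, and identified as the low-degree threshold in
\cite{hs}; a gap for multi-layer graphs appears in \cite{lzz}. In those models
the hidden object is a partition of known coordinates. Here it is an orthogonal
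decomposition with about $d^2$ parameters, and the data have no vertices or local
neighbourhoods. As a numerical task our problem is simultaneous block
diagonalisation, for which the guarantees we know require small noise
\cite{mm,cl}. Sharp results for a single rotationally invariant matrix are given
in \cite{pbm,xmzk}, and the difficulty of passing to several coupled matrices is
noted in \cite{btez}. We know of no earlier sharp threshold for a shared hidden
grading.

The algorithm adapts the long-walk estimators of \cite{massoulie,mns2,hs}, with
words in the heads in place of walks and Wick ordering in place of
self-avoidance. The low-degree bound starts from the near-orthogonality of
invariants used in \cite{kmw} and reduces to a count of square-tiled surfaces.
The bound for two levels rests on a dimension-free inequality for the product of
two random involutions (Lemma~\ref{lem:involutions}). Throughout, the layer is
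linear and Gaussian, and $H$ and $L$ are fixed as $d\to\infty$.
Section~\ref{sec-6} lists what this leaves open.

\section{Background: Graded Layers and the Hidden Basis}
\label{sec-2}

We fix integers $H,L\ge2$ and a number $s>0$, and let $d\to\infty$ through
multiples of $L$. The norm $\|\cdot\|$ of a matrix, tuple or tensor is Euclidean.
Constants may depend on the fixed parameters unless they are called absolute.
Running times count operations on real numbers.

\subsection{Graded Layers}

For an $L\times L$ matrix $\kappa$ put $|\kappa|=\|\kappa\|_{\op}/L$, its norm as
a kernel on the uniform probability space $[L]$. Write $\one$ for the all-ones
matrix, and fix a map $l:[d]\to[L]$ with fibres of equal size.

\begin{defn}[Graded Layer]
A \emph{balanced profile} is a matrix $S\in\R_{\ge0}^{L\times L}$ whose rows and
columns all have mean $1$. Its \emph{contrast} is $\varsigma=|S-\one|\le1$. The
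profile $S=LI$ is called \emph{strict} and has $\varsigma=1$. A \emph{graded
layer} with profile $S$ is a tuple
\[
W_h=UA_hV^\top\quad(1\le h\le H),\qquad
(A_h)_{ij}\sim N\big(0,S_{l(i)l(j)}/d\big),
\]
where $U,V\in O(d)$ are Haar distributed, and $U$, $V$ and all the entries
$(A_h)_{ij}$ are independent.
\end{defn}

The columns of $V$ and of $U$, grouped by $l$, span the input and output levels.
We assume $\varsigma>0$. Let $u:[L]\to\R$ be a top left singular vector of
$S-\one$, with mean $0$ and mean square $1$. The \emph{grade operator}
$J=U\operatorname{diag}(u(l(i)))U^\top$ is scalar on each output level, and
$\|J\|^2=d$.

The learner knows $S$ and sees $m=sd^2$ whitened tokens $x_i\in\R^d$, with
$\sum_ix_ix_i^\top=(m/d)I$, together with the responses
$y_{i,h}=W_hx_i+\xi_{i,h}$, where the $\xi_{i,h}\sim N(0,I)$ are independent. The
token covariance has trace one, as in the minimax analysis of \cite{shaska}. The
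least-squares estimate
\[
\bar Y_h=\frac dm\sum_iy_{i,h}x_i^\top=W_h+s^{-1/2}Z_h
\]
is sufficient, and $Z$ has independent $N(0,1/d)$ entries. We normalise it to
$Y=\sqrt{s/(1+s)}\,\bar Y$. Given $U=V=I$, the entries of $Y$ are independent
centred Gaussians with
\[
\operatorname{Var}(Y_h)_{ij}=\frac{1+\Theta_{l(i)l(j)}}{d},\qquad
\Theta=\frac{s}{1+s}(S-\one),\qquad\theta=|\Theta|<1 .
\]
The rows and columns of $\Theta$ sum to zero. We set $\gamma=H\theta^2$.

\begin{defn}[Risk]
The risk of an estimator $\widehat W(Y)$ is
$R(\widehat W)=\E\|\widehat W-W\|^2/(Hd)$. We write $\E_0$ and $R_0$ for
expectation and risk under the ungraded profile $S=\one$, for which $Y$ has
independent $N(0,1/d)$ entries.
\end{defn}

\begin{prop}
\label{prop:bench}
The ridge estimator $\rid=\sqrt{s/(1+s)}\,Y$ has $R=R_0=1/(1+s)$. If $U$ and $V$
are supplied, the least risk is $L^{-2}\sum_{l,l'}S_{ll'}/(1+sS_{ll'})$. This is
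less than $1/(1+s)$, and it equals $1/(1+sL)$ for the strict profile.
\end{prop}

\begin{proof}
We have $W-\rid=(W-\sqrt s\,Z)/(1+s)$ and $\E\|W\|^2=\E\|Z\|^2=Hd$. Given $U,V$,
an entry with prior variance $S_{ll'}/d$ has posterior variance
$S_{ll'}/(d(1+sS_{ll'}))$. The comparison is strict concavity.
\end{proof}

\begin{rem}
For the strict profile the target energy is spread evenly over a fraction $1/L$
of the coordinates of $W$, so the factor $1/L$ in the sample size is the gain
$\mathrm{BC}(\alpha,\tau)^2$ of \cite{shaska}. A learner that is equivariant
under rotations of inputs and outputs, as gradient descent from an isotropic
initialisation is (compare \cite{ng}), has the same risk for all $U,V$. For such
a learner the grading is hidden even when the levels are coordinate subspaces.
Noisy attention scores $x^\top W_hx'+\xi$ lead to the same statistic $\bar Y$,
with $s=m/d^3$, if the vectors $x\otimes x'$ are whitened in the same way.
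\end{rem}

\subsection{Wick Ordering and the Low-Degree Norm}

For a homogeneous polynomial $f$ of degree $k$, its \emph{Wick ordering} is
\begin{equation}
\label{eq:wick}
\wick{f}(Y)=\E_G\,f(Y+\mathrm iG),
\end{equation}
where $G$ has independent $N(0,1/d)$ entries. These polynomials form the $k$-th
Hermite chaos of the ungraded law. For a vector field $g$ put
$\partial^*g=\langle g,Y\rangle-d^{-1}\operatorname{div}g$, so that
$\E_0[f\,\partial^*g]=d^{-1}\E_0\langle\nabla f,g\rangle$. We use three standard
facts. For $f$ in the $k$-th chaos and $g$ polynomial of degree at most $D$,
\begin{equation}
\label{eq:chaos}
\partial^*\nabla f=kf,\qquad
\E_0\|\nabla f\|^2=kd\,\E_0f^2,\qquad
\E_0(\partial^*g)^2\le\frac{D+1}{d}\,\E_0\|g\|^2 .
\end{equation}

\begin{lem}
\label{lem:risk}
Let $g$ be polynomial, or smooth with compact support, and put
$b=(s(1+s))^{-1/2}$. Then $\E\langle g(Y),W-\rid\rangle=b\,\E\,\partial^*g$, and
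\[
R(\rid+g)=\frac1{1+s}+\frac{\E\|g\|^2-2b\,\E\,\partial^*g}{Hd}.
\]
\end{lem}

\begin{proof}
We have $W-\rid=bY-s^{-1/2}Z$. Integration by parts in $Z$ gives
$\E\langle g,Z\rangle=d^{-1}(1+s)^{-1/2}\,\E\operatorname{div}g$. This proves the
first claim, and the second follows by expanding the square.
\end{proof}

Let $\cL$ be the likelihood ratio of the graded law of $Y$ to the ungraded one.
Let $\cL_k$ be the element of the $k$-th chaos such that $\E f=\E_0[\cL_kf]$ for
all $f$ in that chaos. The following is the low-degree heuristic \cite{hs,kwb}
for this model, in the form known as algorithmic contiguity (see \cite{li}). It
is used only for the statements marked as conditional.

\begin{assum}[Low-Degree Hypothesis]
\label{assum:ld}
If $\sum_{k\le d^c}\E_0\cL_k^2$ is bounded for some $c>0$, then every randomised
polynomial-time test that accepts with probability $o(1)$ under the ungraded law
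accepts with probability $o(1)$ under the graded law.
\end{assum}

\subsection{Diagrams}

Consider $2n$ \emph{slots}, each standing for a matrix entry with a head label
$h$, a row index $i$ and a column index $j$. We regard perfect matchings of the
slots as involutions, and write $\cyc(\mu,\nu)$ for the number of cycles of
$\mu\cup\nu$. Let a matching $\pi$ equate row indices, $\rho$ column indices, and
$\nu$ head labels. The pairs of $\pi$ and $\rho$ are called \emph{links}, and the
cycles of $\pi\cup\rho$ are called \emph{traces}.

Suppose the entries are jointly Gaussian and centred. Suppose a pair $e$ of slots
has covariance $\kappa_e(l(i),l(j))/d$ when both carry the same triple $(h,i,j)$,
and $0$ otherwise. By Wick's formula the expected product of the entries, summed
over labels and indices, is
\begin{equation}
\label{eq:diagram}
\sum_\mu H^{\cyc(\mu,\nu)}\,d^{-\Delta(\mu)}\,t(\mu),
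\end{equation}
where $\mu$ runs over perfect matchings. To define the terms, let $\Gamma(\mu)$
be the bipartite multigraph whose vertices are the cycles of $\mu\cup\pi$ and of
$\mu\cup\rho$. Each pair of $\mu$ is an edge, joining the two cycles that contain
it. The \emph{excess} $\Delta(\mu)$ is the number of edges minus the number of
vertices. The number $t(\mu)$ is the mean of $\prod_e\kappa_e$ when the vertices
receive independent uniform levels.

Call a slot $z$ \emph{regular} if both ends of its edge have degree two, and
\emph{singular} otherwise. At a regular slot,
\begin{equation}
\label{eq:commute}
\mu\pi z=\pi\mu z,\qquad\mu\rho z=\rho\mu z .
\end{equation}

\begin{lem}
\label{lem:diagram}
Write $\Gamma=\Gamma(\mu)$ and $\Delta=\Delta(\mu)$.
\begin{enumerate}
\item[(i)] The leaves of $\Gamma$ are the links that belong to $\mu$. If such a
pair has kernel $\Theta$, then $t(\mu)=0$.
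\item[(ii)] A component of $\Gamma$ that contains $r$ traces has excess at least
$r-2$.
\item[(iii)] The restriction of $\mu$ to a trace is determined by the singular
slots of that trace, the values of $\mu$ at their neighbours, and its value at
any one further slot.
\item[(iv)] If $\Gamma$ has at most four leaves and has $k$ components, then
$\Delta\ge-2$, there are at most $12\Delta+32$ singular slots, and
$|t(\mu)|\le L^{3\Delta+8+k}\prod_e|\kappa_e|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A vertex of degree one is a cycle made of one link and one pair of $\mu$.
Averaging $\Theta$ over the level of this vertex gives zero.

(ii) Take a polygon for each trace, with one side for each slot, and glue the
sides along $\mu$, matching $\pi$-corners with $\pi$-corners. The component
becomes a graph with $r$ faces on a closed connected surface, whose Euler
characteristic is at most $2$.

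(iii) Walk around the trace. After a regular slot, the next value of $\mu$ is
forced by \eqref{eq:commute}.

(iv) Summing over vertices, $\sum(\deg-2)=2\Delta$. Hence $\Delta\ge-2$, and the
vertices of degree other than two have total degree at most
$4+3(2\Delta+4)=6\Delta+16$. This bounds the number of singular slots. It also
shows that $\Gamma$ consists of at most $3\Delta+8$ paths between such vertices,
together with at most $k$ cycle components. Average first over the vertices of
degree two. Each path becomes an entry, and each cycle the trace, of a composed
kernel. Each is at most $L$ times the product of the norms $|\kappa_e|$ along it.
\end{proof}

\section{Learning Above the Threshold}
\label{sec-3}

In this section $\gamma>1$, and $K=O(\log d)$ is the least even integer with
$\gamma^K\ge d^{10}$. For a word $w\in[H]^K$ put
$Y_w=Y_{w_1}Y_{w_2}^\top Y_{w_3}\cdots Y_{w_K}^\top$. Identify $A\otimes A$ with
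the map $B\mapsto ABA^\top$, let $\cY=\sum_hY_h\otimes Y_h$, and define
\[
\Phi=\wick{(\cY\cY^\top)^{K/2}}=\sum_w\wick{Y_w\otimes Y_w},\qquad
\Psi=\Tr\Phi=\sum_w\wick{(\Tr Y_w)^2}.
\]

\begin{lem}
\label{lem:ladder}
With $\lambda=(H\theta)^K$,
\begin{align*}
\E\Psi&\ge(1-o(1))\lambda,&\E\|\nabla\Psi\|^2&\le CK^2\lambda^2/d,\\
\E\langle J,\Phi J\rangle&=(1+o(1))\lambda d,&\E\|\Phi\|^2&\le C\lambda^2 .
\end{align*}
Moreover $\E_0\|\nabla\Psi\|^2=o(K^2\lambda^2/d)$.
\end{lem}

\begin{proof}
By invariance we may take $U=V=I$. Represent each Wick-ordered factor by
\eqref{eq:wick}, with its own independent $G$. Two slots in the same factor then
have kernel $\Theta$, and two slots in different factors have kernel
$\one+\Theta$, of norm $1$.

A \emph{ladder} is a pair of traces of equal length in which $\nu$ matches
corresponding slots. The pairs of $\nu$ are its \emph{rungs}. Three of our
quantities are sums \eqref{eq:diagram} on ladders with $n$ rungs in all.
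\begin{enumerate}
\item[(a)] For $\E\Psi$ there is one ladder, and $n=K$.
\item[(b)] For $\E\|\Phi\|^2=\E\Tr\Phi\Phi^\top$ there is one ladder, and $n=2K$.
The two factors meet at two places, in four links that we call \emph{junctions}.
\item[(c)] The quantity $d^{-1}\E\|\nabla\Psi\|^2$ is a sum over $4K^2$ choices
of a differentiated slot $z$ in the first factor and $z'$ in the second. Each
choice gives two ladders and $n=2K$, with $\mu$ required to contain $\{z,z'\}$.
This pair has kernel $\one$.
\end{enumerate}
We discard the terms with $t(\mu)=0$. By Lemma~\ref{lem:diagram}(i), only
junctions can then be leaves.

\emph{A bound for each term.} Let $v$ be the number of rungs not in $\mu$. A rung
in $\mu$ has kernel $\Theta$ and is itself a cycle of $\mu\cup\nu$. Every other
cycle contains at least two rungs, so $\cyc(\mu,\nu)\le n-v/2$. By
Lemma~\ref{lem:diagram}(iv) the term of $\mu$ has modulus at most
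\begin{equation}
\label{eq:term}
H^{n-v/2}\theta^{n-v}d^{-\Delta}L^{C(\Delta+3)}
=(H\theta)^n\,\gamma^{-v/2}\,d^{-\Delta}\,L^{C(\Delta+3)} .
\end{equation}
By parts (iii) and (iv), at most $(2n)^{C(\Delta+3)}$ matchings have excess
$\Delta$. Since $n=O(\log d)$, for each fixed $\Delta_0$ the terms with
$\Delta\ge\Delta_0$ total at most $(H\theta)^nd^{-\Delta_0+o(1)}$. As
$\Delta\ge-2$, the terms with $v\ge K$ total at most $(H\theta)^nd^{-3+o(1)}$,
which is negligible in all three cases. Under $\E_0$ only terms with $v=n$
survive, and they still obey \eqref{eq:term}. This proves the last claim of the
lemma.

\emph{Blocks.} Suppose now that $0<v<K$, so that every ladder has a rung in
$\mu$. A \emph{block} is a maximal run of consecutive rungs not in $\mu$. Delete
the rungs in $\mu$, and fold each block into one trace by linking the two slots
of its first rung and the two slots of its last rung. Let $\Gamma_0$ be the graph
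of what remains of $\mu$. Then $\Gamma$ is obtained from $\Gamma_0$ by attaching
one path, at both ends, for each deleted run. There are as many runs as blocks,
and each path adds $1$ to the excess. Therefore
\[
\Delta=\sum_{\mathcal C}(\Delta_{\mathcal C}+r_{\mathcal C}),
\]
where $\mathcal C$ runs over the components of $\Gamma_0$, with excess
$\Delta_{\mathcal C}$ and with $r_{\mathcal C}$ blocks. By
Lemma~\ref{lem:diagram}(ii) each summand is at least $2r_{\mathcal C}-2$. A
summand vanishes only if $\mathcal C$ is a tree on a single block. Such a tree
has a leaf. The new links are rungs outside $\mu$, so this leaf is a junction
inside the block.

In case (a) it follows that $\Delta\ge1$. What is left is the term $\mu=\nu$,
which equals $H^K\Tr(\Theta\Theta^\top/L^2)^{K/2}\ge\lambda$.

In case (b) we get $\Delta\ge0$, with equality only if every block contains a
junction. In case (c) the blocks of $z$ and $z'$ lie in one component, so
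$\Delta\ge2$, with equality only if there is no other block. In both equality
cases $\mu$ agrees with $\nu$ except within distance $v$ of two prescribed
places. A slot is regular when its rung and the two adjacent rungs lie in $\mu$.
So the $O(1)$ data of Lemma~\ref{lem:diagram}(iii), with the further slots taken
at the prescribed places, each have $O(v+1)$ possible values. There are thus at
most $C(v+1)^C$ such matchings for each $v$. Since
$\sum_v(v+1)^C\gamma^{-v/2}<\infty$, the sum is $O(\lambda^2)$ in case (b), where
we include $\mu=\nu$, and $O(\lambda^2d^{-2})$ for each $z,z'$ in case (c).

\emph{The remaining moment.} The quantity
$\langle J,\Phi J\rangle=\sum_w\wick{\Tr(JY_wJY_w^\top)}$ is a single folded
trace with $K$ rungs. The vertices at its two folds carry the weight $u$, which
is bounded by $\sqrt L$. So \eqref{eq:term} and the count of matchings remain
valid, and only the folds can be leaves. The graph is connected, so
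$\Delta\ge-1$. If $\Delta=-1$ it is a path from fold to fold, which forces
$\mu=\nu$ and contributes $dH^K\theta^K$. The terms with $\Delta\ge0$ total at
most $\lambda d^{o(1)}$.
\end{proof}

\begin{thm}
\label{thm:above}
Let $S$ be balanced and $H\theta^2>1$. There is $\varepsilon>0$ such that, for
all large $d$:
\begin{enumerate}
\item[(i)] some polynomial estimator of degree $O(\log d)$ has
$R\le\frac1{1+s}-\varepsilon$ and $R_0=\frac1{1+s}+o(1)$, and so does some
randomised polynomial-time estimator;
\item[(ii)] a randomised polynomial-time algorithm outputs a matrix $\widehat B$
with $\|\widehat B\|=1$ and $\E\langle\widehat B,J\rangle^2\ge\varepsilon\|J\|^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $g=\eta d\,\nabla\Psi/(2K\lambda)$ with a constant $\eta>0$. Since
$\Psi$ lies in the chaos of degree $2K$, \eqref{eq:chaos} gives
$\partial^*g=\eta d\,\Psi/\lambda$. By Lemmas~\ref{lem:risk}
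and~\ref{lem:ladder},
\[
R(\rid+g)\le\frac1{1+s}+\frac{C\eta^2-2b\eta}{H}+o(1),
\]
and we choose $\eta$ small. Also $\E_0\|g\|^2=o(d)$, which gives the claim on
$R_0$.

(ii) Let $B$ be an independent standard Gaussian matrix and
$\widehat B=\Phi B/\|\Phi B\|$. By Cauchy--Schwarz,
\[
\big(\E\langle\widehat B,J\rangle^2\big)^{1/2}\big(\E\|\Phi\|^2\big)^{1/2}
\ge\E|\langle\Phi B,J\rangle|\ge\tfrac12\,\E\|\Phi^\top J\|
\ge\frac{\E\langle J,\Phi J\rangle}{2\sqrt d}.
\]
Lemma~\ref{lem:ladder} gives the claim.

It remains to compute $\Phi$ and $\nabla\Psi$. The matrix $(\cY\cY^\top)^{K/2}$
and the gradient of its trace can be evaluated at $Y+\mathrm iG$ in polynomial
time. Their second moments are $d^{O(1)}$, because $K=O(\log d)$ and
$\E\|Y_h+\mathrm iG_h\|_{\op}^p\le C^p$ for $p\le d$. Averaging real parts over
$d^{O(1)}$ independent copies of $G$ gives unbiased estimates with mean squared
error at most $1/d$. The bounds above hold for these estimates as well.
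\end{proof}

\section{Lower Bounds Below the Threshold}
\label{sec-4}

\subsection{Low-Degree Estimators}

\begin{prop}
\label{prop:norm}
There is an absolute $c>0$ such that, if $S$ is balanced, $L\le H$ and
$\gamma<1$, then $\sum_{k\le2d^c}\E_0\cL_k^2$ is bounded as $d\to\infty$.
\end{prop}

\begin{proof}
\emph{Reduction to diagrams.} With $X=\sqrt d\,Y$ we have
$\E_0\cL_k^2=\|\E\,\wick{X^{\otimes k}}\|^2/k!$, which vanishes for odd $k$. Let
$k=2n$ with $n\le d^{1/3}$, and let $T$ be the expectation of
$\wick{X^{\otimes 2n}}$ given $U=V=I$. Its entries are given by Wick's formula
with every kernel equal to $\Theta$. Averaging over $U,V$ projects $T$
orthogonally onto the invariants of $O(d)\times O(d)$. By the first fundamental
theorem for $O(d)$ \cite{brauer}, these are spanned by the tensors
$e_{\mathbf h}\otimes\delta_\pi\otimes\delta_\rho$. Here $\mathbf h\in[H]^{2n}$,
and $\delta_\pi$ is the indicator that the indices agree along the matching
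$\pi$.

The unit vectors $d^{-n/2}\delta_\pi$ have Gram matrix $d^{\cyc(\pi,\pi')-n}$.
Its row sums equal $\prod_{j<n}(1+2j/d)$, the normalised $n$-th moment of a
$\chi^2_d$ variable, and this is at most $3/2$ for large $d$. So its eigenvalues
are at least $1/2$. Since
\[
d^{-n}\langle T,e_{\mathbf h}\otimes\delta_\pi\otimes\delta_\rho\rangle
=\sum_{\mu:\ \mathbf h\circ\mu=\mathbf h}d^{-\Delta(\mu)}t(\mu),
\]
we obtain
\[
\E_0\cL_{2n}^2\le\frac4{(2n)!}\sum_{\pi,\rho,\mu,\mu'}
H^{\cyc(\mu,\mu')}\,d^{-\Delta(\mu)-\Delta(\mu')}\,|t(\mu)\,t(\mu')| .
\]
The summand is multiplicative over the connected components of
$\pi\cup\rho\cup\mu\cup\mu'$. Let $a_n$ be the sum over connected quadruples,
divided by $(2n)!$. By the exponential formula,
\begin{equation}
\label{eq:exp}
\sum_{n\le d^c}\E_0\cL_{2n}^2\le4\exp\Big(\sum_{1\le n\le d^c}a_n\Big).
\end{equation}

Fix a connected quadruple with nonzero summand. Neither graph has a leaf, so
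$e=\Delta(\mu)+\Delta(\mu')\ge0$. Call a slot regular if it is regular for both
$\mu$ and $\mu'$. By Lemma~\ref{lem:diagram}(iv), $O(e+1)$ slots are singular.
The implied constants in the rest of the proof are absolute. Call the cycles of
$\mu\cup\mu'$ \emph{loops}, and call a loop or trace regular if all its slots
are. One may picture a surface tiled by squares, flat except at $O(e+1)$ points,
with horizontal traces and vertical loops.

\emph{The size of a summand.} Let there be $p$ loops and $q$ traces. We claim
that
\begin{equation}
\label{eq:pq}
p+q\le n+O(e+1).
\end{equation}
Suppose a regular loop $\mathcal O$ contains a slot with $\pi z=\rho z$. By
\eqref{eq:commute} this equality propagates along $\mathcal O$, and
$\mathcal O\cup\pi\mathcal O$ is invariant under all four matchings. It is then
the whole set of slots, so $q=n$ and $p\le2$. Symmetrically, if a regular trace
contains a slot with $\mu z=\mu'z$, then $p=n$ and $q\le2$.

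Otherwise, let every regular loop and every regular trace spread a unit mass
evenly over its slots. All lengths are even, and a slot that lies in both a
regular loop and a regular trace sees two lengths of at least $4$. So each slot
receives at most $1/2$, and the total mass is at most $n$. Only $O(e+1)$ loops
and traces are not regular, which proves \eqref{eq:pq}.

Each trace lies in one component of $\Gamma(\mu)$ and in one of $\Gamma(\mu')$.
Regarded as edges between these components, the traces form a connected graph.
So the two graphs have at most $q+1$ components in all. By
Lemma~\ref{lem:diagram}(iv), \eqref{eq:pq} and $L\le H$, the summand is at most
\[
H^pd^{-e}\theta^{2n}L^{q+3e+17}\le\gamma^n\,d^{-e}\,H^{O(e+1)} .
\]

\emph{The number of summands.} Mark the traces that are not regular, and mark one
trace arbitrarily if all are regular. By \eqref{eq:commute}, each of $\mu$ and
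$\mu'$ maps an unmarked trace isomorphically onto a trace. By connectivity the
unmarked traces therefore form chains, joined alternately by $\mu$ and $\mu'$,
and each chain has an end that is mapped onto a marked trace. A marked trace is
such an image at most twice, so there are $O(e+1)$ chains.

A chain is determined up to isomorphism by the length of its traces, their
number, and which matching comes first. A marked trace is determined by its
length. It remains to give $\mu$ and $\mu'$ on the marked traces and on the ends
of the chains, and by Lemma~\ref{lem:diagram}(iii) this takes $O(e+1)$ slots and
values. So there are $(2n)^{O(e+1)}$ isomorphism classes, each with at most
$(2n)!$ labellings.

Combining the two estimates, there is an absolute $C_0\ge1$ with
\[
a_n\le\gamma^n\sum_{e\ge0}d^{-e}(2nH)^{C_0(e+1)} .
\]
Take $c=1/(3C_0)$. For $n\le d^c$ and large $d$ we get
$a_n\le2(2nH)^{C_0}\gamma^n$. This is summable, and \eqref{eq:exp} completes the
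proof.
\end{proof}

\begin{thm}
\label{thm:lowdeg}
Let $S$ be balanced, $L\le H$ and $H\theta^2<1$. For large $d$, every estimator
$\widehat W$ that is a polynomial in $Y$ of degree at most $D$, where
$1\le D\le d^c$, satisfies
\[
R(\widehat W)\ge\frac1{1+s}-\frac Cd\sqrt{D\,R_0(\widehat W)} .
\]
\end{thm}

\begin{proof}
Put $g=\widehat W-\rid$. Under the ungraded profile $\rid$ is the posterior mean,
so $\E_0\|g\|^2\le Hd\,R_0(\widehat W)$. The polynomial $\partial^*g$ has degree
at most $2D$. By Cauchy--Schwarz, Proposition~\ref{prop:norm} and
\eqref{eq:chaos},
\[
\E\,\partial^*g\le C\big(\E_0(\partial^*g)^2\big)^{1/2}
\le C'\big(D\,R_0(\widehat W)\big)^{1/2}.
\]
Now apply Lemma~\ref{lem:risk}.
\end{proof}

The estimator of Theorem~\ref{thm:above} has degree $O(\log d)$ and bounded
$R_0$. Among polynomial estimators of degree at most $d^c$ with bounded $R_0$,
the threshold is therefore exactly $H\theta^2=1$, with no unproved hypothesis.

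\begin{cor}[conditional on Assumption~\ref{assum:ld}]
\label{cor:cond}
Under the hypotheses of Theorem~\ref{thm:lowdeg} on $S$, $L$ and $\theta$, every
randomised polynomial-time estimator has $R\ge\frac1{1+s}-o(1)$.
\end{cor}

\begin{proof}
Suppose $R\le\frac1{1+s}-2\varepsilon$ along a subsequence. By Markov's
inequality the loss $\ell=\|\widehat W-W\|^2/(Hd)$ is at most
$\frac1{1+s}-\varepsilon$ with probability bounded below. Under the ungraded
profile the posterior of $W$ is Gaussian with covariance $I/((1+s)d)$, so
$\ell\ge\frac1{1+s}-o(1)$ in probability.

Take $s'>s$ still below the threshold. By adding and subtracting Gaussian noise,
split an observation at $s'$ into observations at $s$ and at $s'-s$ with
independent noises. Compute $\widehat W$ from the first, and call the second
$\bar Y'$. Then $\|\widehat W-\bar Y'\|^2/(Hd)-1/(s'-s)$ equals
$\ell+o(1+\ell)$ in probability. Accept if this statistic is below
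$\frac1{1+s}-\varepsilon/2$. By Proposition~\ref{prop:norm} this test contradicts
Assumption~\ref{assum:ld} at $s'$.
\end{proof}

\subsection{Two Levels}

For $L=2$ the full second moment of $\cL$ can be bounded. The next lemma uses
integration by parts in the manner of the loop equations \cite{johansson}. Their
cubic terms are usually treated as errors. Here they combine into a Poisson
average of a square, and this gives the sharp constant in every dimension.

\begin{lem}
\label{lem:involutions}
Let $J$ be a symmetric involution of trace zero, $J'$ a Haar conjugate of $J$,
and $p_n=\Tr(JJ')^n$. For $0<y<1$ put
\[
N=\sum_{n\ge1}y^np_n^2,\qquad Q=\sum_{n\ge1}\frac{y^n}{4n}\,p_n^2 .
\]
Then $\E[(1+N)e^{yQ}]$ is bounded by a constant that depends only on $y$.
\end{lem}

\begin{proof}
Put $O=JJ'$. Then $p_0=d$, $p_{-n}=p_n$ and $|p_n|\le d$. For
$X=E_{ab}-E_{ba}$ with $a<b$, let $\partial_X$ be the derivative along
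$J'\mapsto e^{tX}J'e^{-tX}$, and let $\mathcal D=\sum_X\partial_X^2$. By
invariance, $\E\,\mathcal Df=0$ for smooth $f$. We use the identities
\begin{gather*}
\sum_X\Tr(AX)\Tr(BX)=\Tr AB^\top-\Tr AB,\\
\sum_X\Tr(AXBX)=\Tr AB^\top-\Tr A\,\Tr B .
\end{gather*}
We have $\partial_XO=JXJ'-OX$, whence $\partial_Xp_n=-2n\Tr(O^nX)$. Each $J'O^j$
is orthogonally conjugate to $J$ or $J'$, so it is symmetric and traceless. The
two identities then give
\begin{gather*}
\sum_X\partial_Xp_n\,\partial_Xp_k=4nk\,(p_{n-k}-p_{n+k}),\\
\mathcal Dp_n=-2n\Big(d\,p_n+\sum_{j=1}^{n-1}p_jp_{n-j}
+np_n-\sum_{j=1}^np_{2j-n}\Big).
\end{gather*}
Put $I=dN+\sum_{j,k\ge1}y^{j+k}p_jp_kp_{j+k}$. Since
$|np_n-\sum_jp_{2j-n}|\le2nd$, the product rule and Cauchy--Schwarz give
\begin{equation}
\label{eq:DQ}
\mathcal DQ\le-I+C_y\,d\,(\sqrt N+1).
\end{equation}

Let $r=\sqrt y$ and $f(\phi)=\sum_{n\ge1}r^np_n\sin n\phi$. Let $P$ be averaging
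against the Poisson kernel of radius $r$, which multiplies the $n$-th Fourier
mode by $r^{|n|}$. Sums over $\phi$ below run over the $d$ eigenangles of $O$. By
Jensen's inequality,
\[
\sum_X(\partial_XQ)^2=\sum_{n,k\ge1}y^{n+k}p_np_k(p_{n-k}-p_{n+k})
=2\sum_\phi(Pf)(\phi)^2\le2\sum_\phi P(f^2)(\phi).
\]
The right-hand side equals
\[
\sum_{n,k\ge1}r^{n+k}p_np_k\big(r^{|n-k|}p_{n-k}-r^{n+k}p_{n+k}\big)=I .
\]
Indeed the first part contributes $dN$ for $n=k$ and twice the cubic sum in $I$
for $n\ne k$, while the second part subtracts that sum once. The Poisson kernel
is at least $\frac{1-r}{1+r}$ and $f^2$ has mean $N/2$, so the same identity
gives $I\ge\frac{1-r}{1+r}\,dN$.

Together with \eqref{eq:DQ} this yields
\[
\mathcal DQ+y\sum_X(\partial_XQ)^2\le-(1-y)I+C_y\,d(\sqrt N+1)\le c_y\,d\,(M-N),
\]
where $c_y,M>0$ depend only on $y$. From $\E\,\mathcal De^{yQ}=0$ we conclude
that $\E[Ne^{yQ}]\le M\,\E e^{yQ}$. By Markov's inequality the event $N\le2M$
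carries at least half of $\E e^{yQ}$. As $Q\le N/4$, it follows that
$\E e^{yQ}\le2e^{M/2}$.
\end{proof}

\begin{thm}
\label{thm:two}
Let $S$ be balanced, $L=2$ and $H\theta^2<1$. Then $\E_0\cL^2=O(1)$, and:
\begin{enumerate}
\item[(i)] every estimator has $R\ge\frac1{1+s}-O(d^{-1/2})$;
\item[(ii)] every statistic $\widehat B(Y)$ with $\|\widehat B\|=1$ has
$\E\langle\widehat B,J\rangle^2=O(\|J\|^2/d)$.
\end{enumerate}
\end{thm}

\begin{proof}
Given $U,V$, each $\sqrt d\,Y_h$ has covariance $I+\theta J\otimes\tilde J$, where
$J$ and $\tilde J$ are the independent traceless involutions that define the
output and input levels. Let $\cL_{U,V}$ be the conditional likelihood ratio, and
let primes denote an independent copy of $U,V$. Put
$\tilde p_n=\Tr(\tilde J\tilde J')^n$. A Gaussian integral, convergent because
$\theta<1$, gives
\[
\E_0[\cL_{U,V}\cL_{U',V'}]=\det(I-\theta^2JJ'\otimes\tilde J\tilde J')^{-H/2}
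=\exp\Big(\sum_{n\ge1}\frac{H\theta^{2n}}{2n}\,p_n\tilde p_n\Big).
\]
Take $y=\sqrt\gamma$. Then $H\theta^{2n}\le y^{n+1}$ and
$2p_n\tilde p_n\le p_n^2+\tilde p_n^2$, so the right-hand side is at most
$e^{yQ}e^{y\tilde Q}$, with $\tilde Q$ an independent copy of $Q$. By
Lemma~\ref{lem:involutions},
\begin{equation}
\label{eq:second}
\E\big[(1+p_1^2)\,\E_0[\cL_{U,V}\cL_{U',V'}]\big]=O(1).
\end{equation}
In particular $\E_0\cL^2=O(1)$.

(i) The component $\cL_{2n}$ depends on $\theta$ only through the factor
$\theta^n$. Applying the bound just proved at a slightly larger $\theta$ gives
$\sum_kk\,\E_0\cL_k^2=O(1)$, so $\E_0\|\nabla\cL\|^2=O(d)$ by \eqref{eq:chaos}.
Let $g=\E[W\mid Y]-\rid$, so that the least risk is
$\frac1{1+s}-\E\|g\|^2/(Hd)$. The first identity of Lemma~\ref{lem:risk}, tested
on compactly supported fields, shows that $g=b\,\nabla\cL/(d\cL)$. Hence
$\E\|g\|=b\,\E_0\|\nabla\cL\|/d=O(d^{-1/2})$. By Jensen's inequality
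$\E\|g\|^3\le\E\|W-\rid\|^3=O(d^{3/2})$. Cauchy--Schwarz now gives
$\E\|g\|^2=O(d^{1/2})$.

(ii) We argue as for the block model in \cite{bmnn}. We have
\[
\E\langle\widehat B,J\rangle^2
=\E_0\big\langle\widehat B^{\otimes2},\E_{U,V}[\cL_{U,V}J^{\otimes2}]\big\rangle
\le\Big(\E_0\big\|\E_{U,V}[\cL_{U,V}J^{\otimes2}]\big\|^2\Big)^{1/2}.
\]
Since $\langle J,J'\rangle=p_1$, this is $O(1)$ by \eqref{eq:second}.
\end{proof}

\begin{rem}
For two levels, Theorems~\ref{thm:above} and~\ref{thm:two} show that the
statistical and computational thresholds coincide. Below the threshold a supplied
grading lowers the risk by a constant, by Proposition~\ref{prop:bench}, while a
hidden grading is of no use to any estimator. The two learners being compared
face the same distribution of targets.
\end{rem}

\section{The Value of a Supplied Grading}
\label{sec-5}

\subsection{Learning to a Fixed Accuracy}

We now take the strict profile, so that $\theta=s/(1+s)$.

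\begin{prop}
\label{prop:upper}
Let $S=LI$, $L\le H$ and $sL\ge1$. There is an absolute constant $C$ such that,
for large $d$:
\begin{enumerate}
\item[(i)] least squares over all gradings has $R\le C/\sqrt{sL}$;
\item[(ii)] an estimator running in time polynomial in $d$ has
$R\le C/\sqrt{sL}+C/(H\theta^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
All constants in this proof are absolute. Let $\zeta$ be the supremum of
$\sum_h\langle Z_h,BA_hB'^\top\rangle$ over $\|B\|_{\op},\|B'\|_{\op}\le1$ and
block-diagonal tuples $A$ with $\|A\|\le1$. This form is trilinear, so $\zeta$ is
at most twice its maximum modulus over $\frac16$-nets of the three unit balls.
The nets have at most $13^{2d^2+Hd^2/L}$ triples, and each value is Gaussian with
variance at most $1/d$. As $L\le H$, we get $\E\zeta^2\le CHd/L$.

Take any list of pairs $(\widehat U,\widehat V)\in O(d)^2$, possibly depending on
the data. Let $\widehat W$ be the tuple nearest to $\bar Y$ among those that are
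block diagonal for some pair in the list. It is an orthogonal projection of
$\bar Y$, so $\|\widehat W\|\le\|W\|+\zeta/\sqrt s$. If $W'$ is another such tuple
and $\|W'\|=\|W\|$, then
\[
\|\widehat W-W\|^2\le\|W'-W\|^2+\frac2{\sqrt s}\langle Z,\widehat W-W'\rangle
\le\|W'-W\|^2+\frac{4\zeta\|W\|}{\sqrt s}+\frac{2\zeta^2}s .
\]
Therefore
\begin{equation}
\label{eq:oracle}
R(\widehat W)\le\frac{\E\|W'-W\|^2}{Hd}+\frac C{\sqrt{sL}} .
\end{equation}
Listing all pairs and taking $W'=W$ proves (i). For (ii) we construct a list of
bounded length.

\emph{The spectral step.} Condition on $U,V$, and let $P_l$ be the projections
onto the output levels. The mean $M$ of $\wick{\cY}$ has rank $L-1$, all its
nonzero singular values equal $H\theta$, and its range is spanned by the matrices
$P_l-I/L$. We claim that
\begin{equation}
\label{eq:pisier}
\E\|\wick{\cY}-M\|_{\op}^2\le CH .
\end{equation}
The argument is that of Pisier \cite{pisier}. Let $Y'$ be an independent copy of
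$Y$ and $\mathcal X=\sum_hY_h\otimes Y_h'$. Symmetrising, and then rotating
$(Y,Y')$ by $45^\circ$, bounds the left-hand side by
$4\E\|\mathcal X\|_{\op}^2$. For $w\in[H]^{2p}$ let $m_w=\E\Tr Y_w$, and let
$m_*=\E\Tr(Y_1Y_1^\top)^p$. Wick's formula in the graded bases has non-negative
terms, so $0\le m_w\le m_*$. Also $\sum_wm_w=H^pm_*$, because $\sum_hY_h$ has the
law of $\sqrt H\,Y_1$. Hence
\[
\E\Tr(\mathcal X\mathcal X^\top)^p=\sum_wm_w^2\le H^pm_*^2 .
\]
Take $p=\lceil\log d\rceil$. The matrix $Z_1$ and the diagonal blocks of $A_1$
are normalised square Gaussian matrices, so $m_*\le dC^p$ for large $d$. This
proves \eqref{eq:pisier}.

\emph{Rounding.} Let $\widehat M$ be the truncated singular value decomposition
of $\wick{\cY}$ of rank $L-1$, and put $\eta=\|\widehat M-M\|_{\op}/(H\theta)$.
Then $\E\eta^2\le C/(H\theta^2)$. Every $B$ in the range of $M$ lies within
$\eta\|B\|$ of the range of $\widehat M$. Take a $\sqrt{d/H}$-net of the ball of
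radius $\sqrt d$ in the space of $L$-tuples from the range of $\widehat M$. Its
size depends only on $H$ and $L$, and one of its points $(B_l)$ satisfies
\[
\sum_l\|B_l+I/L-P_l\|^2\le2(\eta^2+1/H)\,d .
\]
For each point of the net, replace $B_l+I/L$ by a nearest orthogonal projection
of rank $d/L$. Concatenate orthonormal bases of the $L$ ranges, and replace the
result by a nearest orthogonal matrix $\widehat U$. Each replacement at most
doubles the error. By principal angles, an orthonormal basis of the range of a
projection $P$ lies within $\|P-P_l\|$ of some orthonormal basis of the range of
$P_l$. So for the good point of the net
$\|\widehat U-U_1\|^2\le C(\eta^2+1/H)d$, where $U_1\in O(d)$ defines the same
levels as $U$.

Do the same with $\widehat M^\top$ to obtain matrices $\widehat V$, one of them
equally close to a matrix $V_1$ with the same levels as $V$, and list all pairs.
For the good pair put $W_h'=\widehat UU_1^\top W_hV_1\widehat V^\top$. Then
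\[
\|W_h'-W_h\|\le\|W_h\|_{\op}\big(\|\widehat U-U_1\|+\|\widehat V-V_1\|\big).
\]
With probability $1-o(1)$ all $\|W_h\|_{\op}\le3$, and otherwise we use
$\|W'-W\|\le2\|W\|$. So the first term of \eqref{eq:oracle} is at most
$C/(H\theta^2)+o(1)$.
\end{proof}

\begin{cor}
\label{cor:value}
Let $S=LI$, $0<\varepsilon\le\frac12$, $L\le H$ and $H\ge C/\varepsilon$, with $C$
a large absolute constant. As $d\to\infty$, the number of tokens needed for risk
$\varepsilon$ is as in Table~\ref{tab:value}, up to factors that depend only on
$\varepsilon$. The lower bound in the last row is conditional on
Assumption~\ref{assum:ld}. It holds unconditionally for polynomial estimators of
degree at most $d^c$ with bounded $R_0$.
\end{cor}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Grading & Learner & Tokens\\
\midrule
ignored & isotropic ridge regression & $d^2$\\
supplied & posterior mean & $d^2/L$\\
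hidden & unlimited computation & $d^2/L$\\
hidden & polynomial time & $d^2/\min\{L,\sqrt H\}$\\
\bottomrule
\end{tabular}
\caption{Sample size for a fixed risk with $H$ heads preserving $L\le H$ levels.}
\label{tab:value}
\end{table}

\begin{proof}
The first two rows, and the lower bound $d^2/L$ in the other two, follow from
Proposition~\ref{prop:bench}. The upper bounds follow from
Proposition~\ref{prop:upper}, since $1/(H\theta^2)\le2/H+2/(Hs^2)$. If
$s<1/(\sqrt H-1)$, then $1/(1+s)>1-H^{-1/2}>\varepsilon$, and
Theorem~\ref{thm:lowdeg} and Corollary~\ref{cor:cond} apply.
\end{proof}

\begin{rem}
When $L=H$ is large and $1/H\ll s<1/\sqrt H$, exhaustive search has risk close to
$0$, while the estimators of Theorem~\ref{thm:lowdeg} with bounded $R_0$ have
risk close to $1$. So Theorem~\ref{thm:two} cannot extend to all $L$.
\end{rem}

\subsection{The Threshold in Invariant Theory}

This subsection is interpretation and is not used elsewhere. A pair of gradings
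defines a one-parameter subgroup acting on $H$-tuples of matrices, and the
strictly graded layers are its fixed points. The moment map of the left--right
action consists of the traceless parts of $\sum_hW_hW_h^\top$ and
$\sum_hW_h^\top W_h$. It plays the part of the difference $\alpha-\tau$ in the
Hilbert--Mumford-type criterion of \cite{shaska}. If a profile is not balanced,
the moment map of $Y$ is correlated with the levels for every $s>0$. For a
balanced profile its conditional mean is zero, and the levels must be found from
invariants of higher degree.

The orthogonal invariants are generated by the traces $\Tr Y_w$, and there are
about $H^k/k$ of each even length $k$. The grading changes the variance of a
typical one by an amount of order $\theta^k$. The squares of these changes add up
to a series comparable with $\sum_k(H\theta^2)^k/k$. So the threshold is reached
when $\theta^2$ equals the radius of convergence of the Hilbert series of the
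invariant ring in the limit $d\to\infty$. The same singularity is known in gauge
theory as the Hagedorn transition \cite{ammpv}, where an integral similar to that
of Lemma~\ref{lem:involutions} appears with a Haar unitary in place of $JJ'$.

\section{Remaining Theoretical Work}
\label{sec-6}

The statistical threshold equals the Kesten--Stigum threshold for $L=2$ and lies
below it when $L=H$ is large. We have not determined the least $L$ at which they
separate, nor the optimal risk above the threshold. The hardness statements for
$L\ge3$ concern low-degree estimators or rest on Assumption~\ref{assum:ld}, and
they require $L\le H$ with both fixed. The lower bounds also use independent
hidden bases for inputs and outputs, so a residual stream with $U=V$ needs a
separate calculation. Finally, the results concern one linear layer. They do not
decide the conjecture on context-free grammars in \cite{shaska}, and they do not
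say whether gradient descent on a deep ungraded network finds a hidden grading as
early as the algorithm of Theorem~\ref{thm:above}.

\begin{thebibliography}{99}

\bibitem{ammpv} O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas and M. Van
Raamsdonk, \emph{The Hagedorn/deconfinement phase transition in weakly coupled
large $N$ gauge theories}, Adv. Theor. Math. Phys. 8 (2004).

\bibitem{bmnn} J. Banks, C. Moore, J. Neeman and P. Netrapalli,
\emph{Information-theoretic thresholds for community detection in sparse
networks}, COLT 2016.

\bibitem{btez} F. Boncoraglio, E. Troiani, V. Erba and L. Zdeborov\'a,
\emph{Bayes optimal learning of attention-indexed models}, arXiv:2506.01582.

\bibitem{brauer} R. Brauer, \emph{On algebras which are connected with the
semisimple continuous groups}, Ann. of Math. 38 (1937).

\bibitem{cl} Y. Cai and P. Li, \emph{Identification of matrix joint block
diagonalization}, AISTATS 2021.

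\bibitem{dkmz} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a,
\emph{Asymptotic analysis of the stochastic block model for modular networks and
its algorithmic applications}, Phys. Rev. E 84 (2011).

\bibitem{hs} S. B. Hopkins and D. Steurer, \emph{Efficient Bayesian estimation
from few samples: community detection and related problems}, FOCS 2017.

\bibitem{johansson} K. Johansson, \emph{On fluctuations of eigenvalues of random
Hermitian matrices}, Duke Math. J. 91 (1998).

\bibitem{kmw} D. Kunisky, C. Moore and A. S. Wein, \emph{Tensor cumulants for
statistical inference on invariant distributions}, FOCS 2024.

\bibitem{kwb} D. Kunisky, A. S. Wein and A. S. Bandeira, \emph{Notes on
computational hardness of hypothesis testing: predictions using the low-degree
likelihood ratio}, arXiv:1907.11636.

\bibitem{lzz} J. Lei, A. R. Zhang and Z. Zhu, \emph{Computational and statistical
thresholds in multi-layer stochastic block models}, arXiv:2311.07773.

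\bibitem{li} Z. Li, \emph{Algorithmic contiguity from low-degree heuristic II:
predicting detection-recovery gaps}, arXiv:2604.17410.

\bibitem{mm} T. Maehara and K. Murota, \emph{Algorithm for error-controlled
simultaneous block-diagonalization of matrices}, SIAM J. Matrix Anal. Appl. 32
(2011).

\bibitem{massoulie} L. Massouli\'e, \emph{Community detection thresholds and the
weak Ramanujan property}, STOC 2014.

\bibitem{mns1} E. Mossel, J. Neeman and A. Sly, \emph{Reconstruction and
estimation in the planted partition model}, Probab. Theory Related Fields 162
(2015).

\bibitem{mns2} E. Mossel, J. Neeman and A. Sly, \emph{A proof of the block model
threshold conjecture}, Combinatorica 38 (2018).

\bibitem{ng} A. Y. Ng, \emph{Feature selection, $L_1$ vs.\ $L_2$ regularization,
and rotational invariance}, ICML 2004.

\bibitem{pisier} G. Pisier, \emph{Grothendieck's theorem, past and present},
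Bull. Amer. Math. Soc. 49 (2012).

\bibitem{pbm} F. Pourkamali, J. Barbier and N. Macris, \emph{Matrix inference in
growing rank regimes}, arXiv:2306.01412.

\bibitem{shaska} T. Shaska, \emph{Hierarchical grading in large language models},
arXiv:2607.22757.

\bibitem{xmzk} Y. Xu, A. Maillard, L. Zdeborov\'a and F. Krzakala,
\emph{Fundamental limits of matrix sensing: exact asymptotics, universality, and
applications}, arXiv:2503.14121.

\end{thebibliography}

\end{document}
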